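# Exact Limits of Timely Information Updating Under Intermittent Opportunities, Without and With ML Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a mobile device that sends status updates to an access point (AP) and pays for both stale information and transmissions. An adversary controls the operation duration, the age increments, the update costs, and the update opportunities. Let $R$ be the ratio of the largest to the smallest update cost, and let $L$ bound the spacing between opportunities. Hsu and Tseng obtained the competitive ratio $e^{1/R}/(e^{1/R}-1)$, and a corresponding trade-off under machine learning (ML) advice, in the limit of large update costs with bounded age increments. We remove both restrictions. For every $R$ and $L$, at every cost scale and with arbitrary age increments, we determine the *exact optimal competitive ratio* and the *exact consistency-robustness trade-off*. The earlier asymptotic values are attained without any loss when $L\le\max\{2,R\}$. For larger $L$, the optimal ratio grows like $\sqrt{RL}/2$, and partial trust in the advice becomes valuable. For bounded age increments, our algorithm strictly improves the earlier finite-cost bound, and we identify the optimal ratio within a constant factor in all parameters.

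## I. Introduction

Remote monitoring and location-based services act on status reports from mobile devices, and these reports lose value as they grow old. The *age of information* [2] measures this loss. A device can lower the age by transmitting more often, but each transmission consumes energy and bandwidth. A scheduler must therefore weigh an *age cost* against an *update cost*.

Hsu and Tseng [1] formulated this problem with four adversarial sources of uncertainty: 1) the operation duration; 2) the age increments; 3) the update costs, which lie in $[C_m,C_M]$ and are not observed; and 4) the update opportunities, which are at most $L$ slots apart. With $R=C_M/C_m$, their algorithm has a competitive ratio that tends to
$$\rho_0=\frac{e^{1/R}}{e^{1/R}-1}$$
as the update costs grow, provided that $L$ and the largest age increment $\Delta A_M$ stay fixed. They proved that this limit is optimal. At finite costs, however, their bound grows exponentially in $L\sqrt{\Delta A_M/C_m}$. It says little when an outage is long or when the monitored process changes abruptly.

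Our first contribution is the exact optimal competitive ratio against all four sources of uncertainty, with no bound on the age increments and no limit taken. For $c>1$, define
$$h_c(n,u)=\frac{cnLu}{1+u}-(c-1)\Big[(1+Lu)^n-1+\big(1-\tfrac1R\big)u\Big],$$
$$F(c)=R\Big(1+\sup_{n\in\{1,2,\dots\},\ u\ge0}h_c(n,u)\Big).\tag{1}$$
We prove that the optimal ratio is the unique solution $\rho$ of $F(\rho)=\rho$ (Theorem 11). It equals $\rho_0$ when $L\le\max\{2,R\}$. Once $L$ exceeds roughly $R+2\sqrt R$, it has a different closed form, which grows like $\sqrt{RL}/2$. For example, when $R=1$ and $L\ge6$, it equals $(\sqrt L+1)^2/(2\sqrt L+1)$.

Our second contribution is the exact trade-off under untrusted ML advice. For every robustness $\beta\ge\rho$, the smallest achievable consistency is $F(\beta)$ (Theorem 15). For $L\le\max\{2,R\}$, this is the asymptotic curve of [1], now attained at every cost scale. For $L\gg R$, the threshold-like response to advice found in [1] disappears, because partial trust can improve the consistency by an unbounded factor.

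Our third contribution concerns bounded age increments. With $\varepsilon=L\sqrt{\Delta A_M/C_m}$, our algorithm is $(\rho_0+4\varepsilon)$-competitive, which improves the bound of [1] for every choice of parameters. We also show that the optimal ratio in this setting is $\Theta\big(R+\min\{\sqrt{RL},(R\varepsilon^2)^{1/3}\}\big)$ (Theorem 16).

## II. Related work

Most work on the age of information assumes stochastic dynamics; see the survey [3]. For adversarial ON/OFF channels with linear aging and a constant update cost, Tseng and Hsu [5] proposed a randomized algorithm with an asymptotic guarantee. Liu et al. [6] gave a deterministic 3-competitive algorithm for that setting and added ML advice. The closest work to ours is [1], whose model we adopt.

With constant costs and no outages, the problem is the online TCP acknowledgment problem [7], whose optimal randomized ratio is $e/(e-1)$ [8], [9]. Buchbinder and Naor [10] give a primal-dual treatment. Bamas et al. [11] added advice in the framework of [4], and Wei and Zhang [12] proved optimal trade-offs for the special case of ski rental. Ski rental with fluctuating prices is studied in [13]. Recent work on TCP acknowledgment addresses general delay costs [14], tail constraints [15], and regret [16]. To our knowledge, none of these works determines the effect of outages under arbitrary arrivals.

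We reuse several ideas. The virtual queue, the division of time according to a benchmark's updates, and the deferral of increments from OFF slots come from [1], [5]. The rounding is from [10], and the use of a slow and a fast rate is from [11]. Spending exactly what the target ratio permits is the principle behind optimal randomized ski rental [17], [18]. The new ingredients are a capped, implicit rule for spending deferred credit and an analysis that reduces arbitrary arrivals to a single arrival with no loss (Lemmas 5 and 6).

## III. System overview

A device updates an AP over slots $t=1,\dots,T$. Slot $t$ is *ON* if the device may transmit in it, written $U(t)=1$, and is *OFF* otherwise. At most $L-1$ consecutive slots are OFF, where $L\ge1$ is an integer. This parameter is denoted $T_{\rm OFF}$ in [1]. The decision in slot $t$ is $d(t)\in\{0,1\}$, with $d(t)\le U(t)$.

### A. Age of information

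The age starts from $A(0)=A_0\ge0$ and evolves as
$$A(t)=(1-d(t))\big(A(t-1)+\Delta A(t)\big).$$
The increments $\Delta A(t)$ are arbitrary nonnegative reals. If they are restricted to integers, our upper bounds still hold, and our lower bounds are approached as $C_m\to\infty$ with $R$ fixed.

### B. Problem formulation

An update in slot $t$ costs $C(t)\in[C_m,C_M]$, where $C_m>0$. An instance $\mathcal I$ specifies $T$, $A_0$, and the sequences $\Delta A$, $C$, and $U$. A schedule $\pi$ incurs
$$J(\mathcal I,\pi)=\sum_{t=1}^T\big(C(t)d(t)+A(t)\big).$$
The minimum over all schedules is $\mathrm{OPT}(\mathcal I)$.

### C. Scheduling algorithm classification

An *online* algorithm knows $C_m$, $C_M$, $L$, and $A_0$. It sees $\Delta A(t)$ and $U(t)$ at the start of slot $t$. As in [1], it observes neither $T$ nor the update costs. It may randomize, and the instance is fixed before its random choices.

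**Definition 1.** An online algorithm $\pi$ is *$\gamma$-competitive* if $\mathbb E[J(\mathcal I,\pi)]\le\gamma\,\mathrm{OPT}(\mathcal I)$ for all $\mathcal I$.

An algorithm *with ML* also receives advice $\mathcal M(t)\in\{0,1\}$ at the start of slot $t$. We take $\mathcal M(t)=0$ in OFF slots, so that $\mathcal M$ is itself a schedule.

**Definition 2.** An online algorithm $\pi$ with ML is *$\alpha$-consistent* if $\mathbb E[J(\mathcal I,\pi)]\le\alpha J(\mathcal I,\mathcal M)$ for all $\mathcal I$ and $\mathcal M$. It is *$\beta$-robust* if $\mathbb E[J(\mathcal I,\pi)]\le\beta\,\mathrm{OPT}(\mathcal I)$ for all $\mathcal I$ and $\mathcal M$.

## IV. Linear program formulation for offline scheduling

From now on we divide all ages and costs by $C_M$. Thus $C(t)\in[r,1]$, where $r=1/R$. The symbols $C_m$, $C_M$, and $\Delta A_M$ keep their original units.

### A. Virtual queueing system

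We view the age as the content of a virtual queue. In slot $i$, *batch* $i$ arrives with mass $a_i=\Delta A(i)$, except that $a_1=A_0+\Delta A(1)$. An update empties the queue. Each unit of mass that remains at the end of a slot incurs one unit of *holding cost*.

### B. LP formulation

Let $x(t)$ represent an update in slot $t$, and let $z_i(t)$ represent the presence of batch $i$ at the end of slot $t$. Relaxing integrality gives the linear program (LP)
$$\min\ \sum_{t=1}^T\Big(C(t)x(t)+\sum_{i\le t}a_iz_i(t)\Big)\tag{2}$$
subject to $z_i(t)+\sum_{\tau=i}^tx(\tau)\ge1$, $z_i(t)\ge0$, and $0\le x(t)\le U(t)$.

## V. Online scheduling algorithm design without ML

Section V-A solves LP (2) online, and Section V-B bounds the resulting objective value. Section V-C converts the solution into a schedule and proves optimality.

### A. Online LP algorithm

Alg. 1 uses *rates* $c_i(t)>1$. In this section they all equal a constant $c$. Section VI lets them depend on the advice.

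The idea is as follows. A benchmark that holds batch $i$ in slot $t$ pays $a_i$, so we may spend $c_i(t)a_i$. Our holding cost uses $a_iz_i(t)$ of this amount. The remainder, $a_i(c_i(t)-z_i(t))>0$, is the *credit* of the batch in that slot. Credit earned in OFF slots is saved until the next ON slot. There the batches spend their credit, oldest first, and each stops when it is fully cleared.

> **Algorithm 1: Online LP algorithm.** Let $z_0(\cdot)\equiv0$. At the start of slot $t$, set $z_t(t-1)=1$ and $B_t=0$, and do the following for all $1\le i\le t$.
>
> 1. If $U(t)=0$, set $x(t)=0$, $z_i(t)=z_i(t-1)$, and $B_i\leftarrow B_i+a_i(c_i(t)-z_i(t))$.
> 2. If $U(t)=1$, define the budgets $b_i(x)=B_i+a_i\big(c_i(t)-(z_i(t-1)-x)^+\big)$. Let $x(t)$ be the smallest solution in $[0,1]$ of
> $$x=\min_{0\le j\le t}\Big\{z_j(t-1)+\sum_{i=j+1}^tb_i(x)\Big\}.\tag{3}$$
> Then set $z_i(t)=(z_i(t-1)-x(t))^+$ and $B_i\leftarrow0$.

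The right side of (3) is continuous in $x$. It lies in $[0,1]$, because the term $j=t$ equals $1$. Hence a solution exists. Moreover,
$$z_i(t)=\Big(1-\sum_{\tau=i}^tx(\tau)\Big)^+,$$
so the output is feasible and $z_i(t)$ is nondecreasing in $i$.

### B. Analysis of Alg. 1

We begin with the function $F$ in (1). Put $\Lambda=L+1-r$ and
$$F_0(c)=Rc\ln\frac c{c-1},\qquad F_1(c)=R+R\Big[\big(\sqrt{cL}-\sqrt{(c-1)\Lambda}\big)^+\Big]^2.$$
Both functions are nonincreasing, and $F_0(c)>R$. Also $F_0(\rho_0)=\rho_0$ and $R+\frac12\le\rho_0\le R+1$.

**Lemma 3.** *The function $F$ is continuous and nonincreasing on $(1,\infty)$, and*
$$\max\{F_0(c),F_1(c)\}\le F(c)\le\max\Big\{F_1(c),\frac{Rc}{c-1}\Big\}.$$
*It has a unique fixed point $\rho$, and $c\ge F(c)$ if and only if $c\ge\rho$.*

*Proof.* See Appendix A. ∎

Next, we divide $x(t)$ among the batches. In an ON slot $t$, write $b_i=b_i(x(t))$ and define
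$$X_0(t)=0,\qquad X_j(t)=\min\{X_{j-1}(t)+b_j,\ z_j(t-1)\}.$$
Unrolling this recursion and using (3) gives $X_t(t)=x(t)$. The *share* of batch $i$ is $x_i(t)=X_i(t)-X_{i-1}(t)$. In OFF slots these quantities are zero. The *cost of batch $i$ in slot $t$* is $C(t)x_i(t)+a_iz_i(t)$. These costs sum to the objective in (2).

**Lemma 4.** *The shares have the following properties.*

1. *In an ON slot, $0\le x_i(t)\le b_i$, and $x_i(t)=b_i$ if $z_i(t)>0$.*
2. *For $j\le t$, $X_j(t)\le z_j(t-1)-z_j(t)$.*
3. *For $i\le s\le T+1$, the cost of batch $i$ before slot $s$ is at most $a_i\sum_{t=i}^{s-1}c_i(t)$.*

*Proof.* Since $X_{i-1}(t)\le z_{i-1}(t-1)\le z_i(t-1)$, the share lies in $[0,b_i]$. If $z_i(t)>0$, then $X_i(t)\le x(t)<z_i(t-1)$, so the recursion gives $x_i(t)=b_i$.

The second claim follows from $X_j(t)\le\min\{x(t),z_j(t-1)\}$.

Finally, $b_i$ is the credit that batch $i$ has earned since the previous ON slot. Since $C(t)\le1$, its update cost before $s$ is at most its total credit before $s$. Adding its holding cost proves the third claim. ∎

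Lemma 4 controls a batch while the benchmark also holds it. The main task is to control it after the benchmark has cleared it. For the next three lemmas, fix $c>1$, an ON slot $s$, and a set $I\subseteq\{1,\dots,s\}$ such that
$$c_i(t)\ge c\quad\text{for all }i\in I\text{ and }t\ge s.\tag{4}$$
Let $Q$ be the total mass of the batches $i\in I$ with $z_i(s)>0$. Lemma 4 and $z_i(s)\le1-x(s)$ give $x(s)\ge Q(c-1+x(s))$. Hence $Q<1$, and
$$x(s)\ge(c-1)\bar u,\qquad\text{where }\bar u=\frac Q{1-Q}.\tag{5}$$
For $z\le1$ and a finite sequence $\mathbf u$ of nonnegative numbers, define
$$G(z;\mathbf u)=c\sum_l\frac{Lu_l}{1+u_l}-(c-z)\Big(\prod_l(1+Lu_l)-1\Big).$$
Let $V(z)$ be the supremum of $G(z;\mathbf u)$ over all finite sequences with entries in $[0,\bar u]$, including the empty sequence.

**Lemma 5.** *The holding cost of the batches in $I$ from slot $s$ onward is at most $V(1)$.*

*Proof.* (Sketch) We use $V$ as a potential in a backward induction over the ON slots. Old batches may reach their caps and waste saved credit. We bound such a step by a convex combination of a step that wastes nothing and a step that clears everything. Appendix B gives the full proof. ∎

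The next lemma shows that unequal entries of $\mathbf u$ do not help the adversary.

**Lemma 6.** *Every nonempty finite sequence $\mathbf u$ of nonnegative numbers satisfies*
$$G(1;\mathbf u)-(c-1)(1-r)\max_lu_l\le rF(c)-1.$$

*Proof.* (Sketch) A stationary point with two distinct positive entries cannot be a local maximum. Appendix C gives the full proof. ∎

**Lemma 7.** *The cost of the batches in $I$ from slot $s$ onward is at most $F(c)\,C(s)$.*

*Proof.* Their update cost in slot $s$ is at most $C(s)x(s)$. By Lemma 4, their later update cost is at most $\sum_{t>s}X_s(t)\le z_s(s)=1-x(s)$. With Lemma 5, their total cost is at most
$$C(s)x(s)+1-x(s)+V(1).\tag{6}$$
Since $C(s)\ge r$ and $1-x(s)+V(1)\ge0$, this is at most
$$RC(s)\big[1-(1-r)x(s)+V(1)\big].$$
By (5) and Lemma 6, the bracket is at most $rF(c)$. ∎

**Theorem 8.** *With a constant rate $c$, the objective value of Alg. 1 is at most $\max\{c,F(c)\}\,\mathrm{OPT}(\mathcal I)$ for all $\mathcal I$.*

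*Proof.* Let an optimal schedule update in slots $t_1<\dots<t_n$, and put $t_0=0$ and $t_{n+1}=T+1$. Let $I_k$ contain the batches that arrive in $(t_{k-1},t_k]$, and let $H_k=\sum_{i\in I_k}a_i(t_k-i)$. Then
$$\mathrm{OPT}(\mathcal I)=\sum_{k=1}^{n+1}H_k+\sum_{k=1}^nC(t_k).$$
By Lemma 4, the batches in $I_k$ cost at most $cH_k$ before $t_k$. For $k\le n$, Lemma 7 shows that they cost at most $F(c)C(t_k)$ from $t_k$ onward. Summing over $k$ proves the theorem. ∎

### C. Randomized online scheduling algorithm

> **Algorithm 2: Randomized scheduling.** Draw $\xi$ uniformly from $[0,1)$. Run Alg. 1, and let $S(t)=\sum_{\tau\le t}x(\tau)$. Transmit in slot $t$ if and only if $[S(t-1),S(t))$ contains a point of $\xi+\mathbb Z$.

**Theorem 9.** *The expected cost of Alg. 2 equals the objective value of Alg. 1. In particular, with $c=\rho$, Alg. 2 is $\rho$-competitive.*

*Proof.* The device transmits in slot $t$ with probability $x(t)$. Batch $i$ remains at the end of slot $t$ exactly when $[S(i-1),S(t))$ misses $\xi+\mathbb Z$, which has probability $z_i(t)$. The second claim then follows from Theorem 8. ∎

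We state the converse in a form that also covers ML advice.

**Lemma 10.** *Let $c>1$. Suppose that, on every instance with $U(1)=1$, the expected cost of an online algorithm is at most $c$ times the cost of never updating, and at most $\gamma$ times the cost of updating only in slot $1$. Then $\gamma\ge F(c)$.*

*Proof.* Fix $n\ge1$ and $u>0$, and put $q=u/(1+u)$. Let $a_1=q$, let all other batches be empty, and let the ON slots be $1,L+1,2L+1,\dots$. Let $P_m$ be the probability of at least one update in the first $m$ ON slots. It depends on neither the costs nor the duration, as long as these slots occur. Put $y_m=c-1+P_m$.

First, let $T=(m-1)L+1$ and $C(t)\equiv1$. Comparison with never updating gives
$$P_m+qL\sum_{j<m}(1-P_j)+q(1-P_m)\le cq\big((m-1)L+1\big).$$
This rearranges to $(1-q)y_m\le c-1+qL\sum_{j<m}y_j$. By induction,
$$y_m\le(c-1)(1+u)(1+Lu)^{m-1}.\tag{7}$$

Second, let $T=NL$ with $N\ge n+1/(qL)$. Let $C(1)=r$, and let all other costs be $1$. The expected cost is at least
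$$rP_1+(P_N-P_1)+qL\sum_{m\le N}(1-P_m).$$
The terms with $m>n$ contribute at least $1-P_N$. By (7), the expected cost is therefore at least
$$1-(1-r)P_1+qL\sum_{m\le n}(c-y_m)\ \ge\ 1+h_c(n,u).$$
Updating only in slot $1$ costs $r$. Hence $\gamma r\ge1+h_c(n,u)$ for all $n$ and $u$. ∎

We can now state the main result without ML. Let $L_+=\big(\sqrt R+\sqrt{1+r}\big)^2$.

**Theorem 11.** *For all $0<C_m\le C_M$ and $L\ge1$, the optimal competitive ratio is exactly $\rho$. Moreover:*

1. *If $L\le\max\{2,R\}$, then $\rho=\rho_0$ and $F(c)=F_0(c)$ for all $c\ge\rho_0$. If $L\le2$, the latter holds for all $c>1$.*
2. *If $L\le L_+$, then $\rho_0\le\rho\le R+1$.*
3. *If $L\ge L_+$, then*
$$\rho=\frac{L-r+2r\Lambda+2\Lambda\sqrt{rL}}{4r\Lambda-1}.\tag{8}$$
4. *In all cases, $\max\{R+\frac12,\ \frac12\sqrt{RL}\}\le\rho\le R+1+\frac12\sqrt{RL}$.*

*Proof.* Theorem 9 gives achievability. A $\gamma$-competitive algorithm, where we may assume $\gamma>1$, satisfies Lemma 10 with $c=\gamma$. Thus $\gamma\ge F(\gamma)$, and so $\gamma\ge\rho$. Appendix D proves the four explicit statements. ∎

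Outages are therefore free while $L\le R$, and they dominate the ratio when $L\gg R$. The table gives some values of $\rho$ from the closed forms.

| | $L=2$ | $L=16$ | $L=100$ |
|---|---|---|---|
| $R=1$ | 1.582 | 2.778 | 5.762 |
| $R=4$ | 4.521 | 5.786 | 11.605 |

**Remark 12.** Lemma 18 of [1] asserts that no finite ratio is possible if either $\Delta A_M$ or $L$ is unbounded. Theorem 11 confirms the assertion about $L$ and gives the rate of divergence. It refutes the assertion about $\Delta A_M$. The instance used there places the large increment in an OFF slot, where the offline optimum must also pay for it.

## VI. Online scheduling algorithm design with ML

This section lets the advice choose the rates. The analysis of Section V-B already allows this.

### A. Online LP algorithm with ML

Fix $1<\alpha\le\beta$. A batch uses the slow rate until the advice clears it, and the fast rate afterward.

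> **Algorithm 3: Online scheduling with ML.** Run Algs. 1 and 2 with $c_i(t)=\beta$ if $\mathcal M(\tau)=1$ for some $\tau\in[i,t]$, and with $c_i(t)=\alpha$ otherwise.

### B. Analysis of Alg. 3

**Theorem 13.** *Alg. 3 is $\max\{\beta,F(\alpha)\}$-robust and $\max\{\alpha,F(\beta)\}$-consistent.*

*Proof.* For robustness, define $t_k$, $I_k$, and $H_k$ from an optimal schedule, as in Theorem 8. All rates lie in $[\alpha,\beta]$. By Lemmas 4 and 7, the batches in $I_k$ cost at most $\beta H_k+F(\alpha)C(t_k)$. The second term is absent for $k=n+1$.

For consistency, define the same quantities from $\mathcal M$. Every batch in $I_k$ has rate $\alpha$ before $t_k$ and rate $\beta$ from $t_k$ onward. These batches therefore cost at most $\alpha H_k+F(\beta)C(t_k)$.

Summing over $k$ and applying Theorem 9 proves both claims. ∎

Theorem 13 gives the pair $(\alpha,\beta)$ under two conditions, $\alpha\ge F(\beta)$ and $\beta\ge F(\alpha)$. The next lemma removes the second.

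**Lemma 14.** *If $F(\beta)\le\alpha\le\beta$, then $F(\alpha)\le\beta$.*

*Proof.* Appendix E shows that $(c-1)(F(c)-1)$ is nondecreasing in $c$. Hence
$$(\alpha-1)(F(\alpha)-1)\le(\beta-1)(F(\beta)-1)\le(\beta-1)(\alpha-1).\qquad∎$$

**Theorem 15.** *No algorithm is $\beta$-robust for $\beta<\rho$. For every $\beta\ge\rho$, the smallest consistency of a $\beta$-robust algorithm is exactly $F(\beta)$, and Alg. 3 attains it.*

*Proof.* If $\beta\ge\rho$, then $\alpha=F(\beta)$ lies in $(1,\beta]$. Theorem 13 and Lemma 14 give achievability.

Conversely, take an $\alpha$-consistent and $\beta$-robust algorithm, where we may assume $\beta>1$. Fix the advice $(1,0,0,\dots)$. Lemma 10 then applies with $c=\beta$ and $\gamma=\alpha$, so $\alpha\ge F(\beta)$. A $\beta$-robust algorithm is also $\beta$-consistent. Hence $\beta\ge F(\beta)$, that is, $\beta\ge\rho$. ∎

Suppose that $L\le\max\{2,R\}$, and write $\beta=e^{\lambda/R}/(e^{\lambda/R}-1)$ with $\lambda\in(0,1]$. Then $F(\beta)=\lambda\beta$. This is the trade-off that [1] attains in the limit.

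Longer outages change the role of the advice. Since $\Lambda\ge L$, Lemma 3 gives
$$F(\beta)\le R+\frac{R\max\{1,L/4\}}{\beta-1}.\tag{9}$$
For $L\ge4R$, robustness $L+1$ is therefore compatible with consistency $5R/4$. Without advice, the best ratio is at least $\sqrt{RL}/2$. Thus partial trust improves the consistency by a factor of order $\sqrt{L/R}$ and still keeps a finite worst-case guarantee.

## VII. Bounded age increments

We now assume that every batch has mass at most $\Delta A_M$ in the original units, including the first batch, which contains $A_0$. Recall that $\varepsilon=L\sqrt{\Delta A_M/C_m}$.

**Theorem 16.** *Under this assumption:*

1. *With $c=\rho_0$, Alg. 2 is $(\rho_0+4\varepsilon)$-competitive. This choice uses neither $L$ nor $\Delta A_M$.*
2. *With $c=\rho_0+2(R\varepsilon^2)^{1/3}$, Alg. 2 is $c$-competitive.*
3. *Every online algorithm has a competitive ratio of at least*
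$$\max\Big\{\rho_0,\ \min\big\{\sqrt{RL/6},\ (R\varepsilon^2/72)^{1/3}\big\}\Big\}.$$

*Together with Theorem 11, these bounds show that the optimal ratio is $\Theta\big(R+\min\{\sqrt{RL},(R\varepsilon^2)^{1/3}\}\big)$, with absolute constants.*

*Proof.* See Appendix F. ∎

For comparison, put $K=2\lceil\sqrt{\Delta A_MC_m}\rceil L$. The bound in [1, Theorem 17] is
$$\Big(1+\frac1{C_m}\Big)^{1+K}\Big(1+\frac1{(1+1/C_M)^{C_m}-1}\Big)+\frac K{C_m}.$$
Since $K/C_m\ge2\varepsilon$ and $(1+1/C_M)^{C_m}\le e^{1/R}$, it is at least $(1+2\varepsilon)\rho_0+2\varepsilon$. This exceeds $\rho_0+4\varepsilon$.

**Remark 17.** The same analysis applies with advice. Fix $R$ and $\beta\ge\rho_0$, and run Alg. 3 with $\alpha=F_0(\beta)$. By (13) and (14) in Appendix F, the factor $F(c)$ in Lemma 7 may be replaced by $F_0(c)+O(\varepsilon)$. Lemma 14 with $L=1$ gives $F_0(\alpha)\le\beta$. So, for every $L$, Alg. 3 is $(\alpha+O(\varepsilon))$-consistent and $(\beta+O(\varepsilon))$-robust.

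## VIII. Conclusion

We determined the optimal competitive ratio and the optimal consistency-robustness trade-off for timely updating under four adversarial sources of uncertainty. One function $F$ describes both: the ratio is its fixed point, and the trade-off is its graph. The results hold at every cost scale and for arbitrary age increments. With bounded increments, we determined the ratio only within a constant factor, and its exact value remains open. Other open directions are the exact ratio for a device that observes its update costs and the extension to several devices.

---

Throughout the appendices, $\mu=c-1$ and $v^*=\ln(c/\mu)$. We use the identity
$$\max_v\{cv-\mu(e^v-1)\}=cv^*-1=rF_0(c)-1$$
and the inequality $w\le(1+w/2)\ln(1+w)$ for $w\ge0$.

## Appendix A: Proof of Lemma 3

With $w=Lu$, the binomial theorem gives
$$h_c(n,u)=\frac{nw(1-\mu u)}{1+u}-\mu\sum_{i=2}^n\binom ni w^i-\mu(1-r)u.\tag{10}$$
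For $n\ge2$, it follows that
$$h_c(n,u)\le nw-\frac{\mu n(n-1)w^2}2\le\frac n{2\mu(n-1)}\le\frac1\mu.$$
For $n=1$, we have $h_c(1,u)=cLu/(1+u)-\mu\Lambda u$. Its maximum over $u\ge0$ is $rF_1(c)-1$. Taking $u=v^*/(nL)$ and $n\to\infty$ gives $h_c(n,u)\to cv^*-1$. These three facts prove the stated bounds.

By (10), each $h_c(n,u)$ is affine and nonincreasing in $c$. So $F$ is finite, convex, and nonincreasing, and hence continuous. The function $F(c)-c$ is strictly decreasing. It tends to $+\infty$ as $c\downarrow1$, because $F\ge F_0$, and to $-\infty$ as $c\to\infty$. The remaining claims follow. ∎

## Appendix B: Proof of Lemma 5

**Properties of $V$.** With $M=\prod_l(1+Lu_l)$, we have $G(z;\mathbf u)\le cL\ln M-\mu(M-1)$, so $V$ is finite. It is a supremum of nondecreasing affine functions of $z$, one of which is zero. Hence it is convex, nondecreasing, and nonnegative. Also $V(0)=0$, because $M-1\ge\sum_lLu_l$.

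Let $0\le q\le Q$, $1\le g\le L$, and $0\le z\le1$, with $z+q(c-z)\le1$. We claim that
$$gqz+V\big(z-(g-1)q(c-z)\big)\le V\big(z+q(c-z)\big).\tag{11}$$
Put $u=q/(1-q)$, $Y=(c-z)(1-q)$, and $Y'=Y(1+gu)$. The arguments of $V$ on the left and right of (11) are $c-Y'$ and $c-Y$, respectively. Moreover, $gqz=cgq-(Y'-Y)$.

Given an admissible sequence $\mathbf u$, prepend the entry $u_0=gu/L$, which satisfies $u_0\le u\le\bar u$. Then $1+Lu_0=1+gu$ and $Lu_0/(1+u_0)\ge gq$. Therefore
$$G\big(c-Y;(u_0,\mathbf u)\big)\ge cgq-(Y'-Y)+G(c-Y';\mathbf u).$$
Taking the supremum over $\mathbf u$ proves (11).

**The induction.** Let $s=s_1<s_2<\cdots$ be the ON slots from $s$ onward. Define:

- $\zeta_m=z_s(s_m)$, which bounds $z_i(s_m)$ from above for every $i\in I$;
- $Q_m$, the mass of the batches $i\in I$ with $z_i(s_m)>0$, so that $Q_m\le Q$;
- $W_m$, the holding cost of $I$ from slot $s_m$ onward;
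- $\hat\zeta_m=\zeta_m+Q_m(c-\zeta_m)$.

If $\zeta_m=0$, then $\hat\zeta_m=0$. Otherwise, Lemma 4 and (4) give $Q_m(c-\zeta_m)\le x(s_m)\le1-\zeta_m$. In both cases $\hat\zeta_m\le1$. It therefore suffices to prove $W_m\le V(\hat\zeta_m)$, which we do by backward induction.

Let $g\le L$ be the number of slots consisting of $s_m$ and the OFF slots that directly follow it. If $s_m$ is the last ON slot, or if $\zeta_{m+1}=0$, then $W_m\le gQ_m\zeta_m\le V(\hat\zeta_m)$ by (11).

Otherwise, put $t=s_{m+1}$, so that $x(t)=\zeta_m-\zeta_{m+1}$. Let $j$ attain the minimum in (3) in slot $t$. Then
$$z_j(t-1)\le x(t)<\zeta_m=z_s(t-1).$$
So $j<s$, and $z_j(s_m)=z_j(t-1)=\phi\zeta_m$ for some $\phi\in[0,1)$. Let $Q^+$ be the mass of the batches $i\in I$ with $i>j$ and $z_i(s_m)>0$.

Every batch $i\le j$ has $z_i(s_m)\le\phi\zeta_m$. Hence, in each of the $g$ slots, the holding cost of $I$ is at most
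$$(Q_m-Q^+)\phi\zeta_m+Q^+\zeta_m=\phi Q_m\zeta_m+(1-\phi)Q^+\zeta_m.\tag{12}$$

Each batch counted in $Q^+$ saves at least $(g-1)a_i(c-\zeta_m)$ during the OFF slots. Each batch counted in $Q_{m+1}$ has $z_i(t-1)>x(t)$, and hence $i>j$. It earns at least a further $a_i(c-\zeta_{m+1})$ in slot $t$. By the choice of $j$,
$$x(t)\ge\phi\zeta_m+(g-1)Q^+(c-\zeta_m)+Q_{m+1}(c-\zeta_{m+1}).$$
Put $z'=\zeta_m-(g-1)Q^+(c-\zeta_m)$. Substituting $x(t)=\zeta_m-\zeta_{m+1}$ yields
$$\hat\zeta_{m+1}\le(1-\phi)\zeta_m-(g-1)Q^+(c-\zeta_m)\le(1-\phi)z'.$$
The induction hypothesis, monotonicity, convexity, and $V(0)=0$ now give $W_{m+1}\le(1-\phi)V(z')$. Together with (12),
$$W_m\le\phi\,gQ_m\zeta_m+(1-\phi)\big[gQ^+\zeta_m+V(z')\big].$$
By (11) with $q=Q_m$, we have $gQ_m\zeta_m\le V(\hat\zeta_m)$. By (11) with $q=Q^+\le Q_m$ and monotonicity, the bracket is also at most $V(\hat\zeta_m)$. This completes the induction. ∎

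## Appendix C: Proof of Lemma 6

Fix the length of $\mathbf u$. The left side of the claimed inequality is continuous and tends to $-\infty$ as $\max_lu_l\to\infty$, so it has a maximizer. We show that the positive entries of a maximizer are all equal. Its value is then $0$ or some $h_c(n,u)$, which proves the lemma.

Substitute $v_l=\ln(1+Lu_l)$. Then $Lu_l/(1+u_l)=\psi(v_l)$, where
$$\psi(v)=\frac{L(e^v-1)}{e^v+L-1},\qquad\psi'(v)=\frac{L^2e^v}{(e^v+L-1)^2}.$$
Suppose that the largest entry $v$ occurs $j$ times and that another entry $w$ satisfies $0<w<v$. Move the $j$ largest entries together, move $w$ separately, and fix all the others. Near the maximizer, the objective divided by $c$ equals, up to an additive constant,
$$f(v,w)=j\psi(v)+\psi(w)-\theta e^{jv+w}-\eta e^v,$$
with constants $\theta>0$ and $\eta\ge0$. Put $\kappa=\theta e^{jv+w}$. Stationarity gives
$$\psi'(w)=\kappa,\qquad j\psi'(v)=j\kappa+\eta e^v.$$
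In particular, $\psi'(v)\ge\psi'(w)$. For $L=1$, this is impossible because $\psi'$ is strictly decreasing.

For $L>1$, let $\sigma(v)=e^v/(e^v+L-1)$. Then
$$\psi'=\frac{L^2}{L-1}\,\sigma(1-\sigma),\qquad\psi''=(1-2\sigma)\psi'.$$
Put $a=\sigma(v)$ and $b=\sigma(w)$. We have $a>b$ and $a(1-a)\ge b(1-b)$. Hence $a+b\le1$ and $b<1/2$.

Using stationarity, the second derivatives of $f$ are
$$f_{ww}=-2b\kappa,\qquad f_{vw}=-j\kappa,\qquad f_{vv}=-j\big[2a\psi'(v)+(j-1)\kappa\big].$$
Since $\psi'(v)/\kappa=a(1-a)/(b(1-b))$, the Hessian determinant equals
$$j\kappa^2\Big[\frac{4a^2(1-a)}{1-b}+2b(j-1)-j\Big].$$
Now $4a^2(1-a)/(1-b)\le4a(1-a)\le1$. Equality throughout would force $a=b=1/2$, so the first term in the bracket is less than $1$. Also $2b(j-1)\le j-1$. The determinant is therefore negative, which contradicts local maximality. ∎

## Appendix D: Proof of the explicit statements in Theorem 11

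**Statement 1.** Let $H_0=cv^*-1$. By Lemma 3, it suffices to show that $h_c(n,u)\le H_0$. Put
$$w=Lu,\qquad v=n\ln(1+w),\qquad\omega=(L-2)^+u/2.$$
Then $nw/(1+u)\le v(1+w/2)/(1+u)\le(1+\omega)v$. Consequently,
$$\begin{aligned}h_c(n,u)+\mu(1-r)u&\le\max_v\{c(1+\omega)v-\mu(e^v-1)\}\\&=H_0+c\big[\omega v^*+(1+\omega)\ln(1+\omega)-\omega\big]\\&\le H_0+c\,\omega\Big(\frac1\mu+\frac\omega2\Big).\end{aligned}$$
For $L\le2$, we have $\omega=0$, and the claim follows for all $c>1$.

Now let $3\le L\le R$ and $c\ge\rho_0$, so that $\mu\ge R-\frac12$.

*Case $\mu w<1$.* Here $\omega<1/(2\mu)$, so the last term above is at most $5c(L-2)u/(8\mu)$. We have
$$\frac c\mu\le\frac{R+1/2}{R-1/2},\qquad L-2\le(R-1)(1-r).$$
Moreover, $5(R+\frac12)(R-1)\le8(R-\frac12)^2$, since this is equivalent to $6R^2-11R+9\ge0$. The last term is thus at most $\mu(1-r)u$, as required.

*Case $\mu w\ge1$.* For $m\ge2$,
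$$h_c(m,u)-h_c(m-1,u)=\frac{cw}{1+u}-\mu w(1+w)^{m-1}\le w(1-\mu w)\le0.$$
So $h_c(n,u)\le h_c(1,u)\le rF_1(c)-1$. Since $cL-\mu\Lambda=L-\mu(1-r)\le3/2$,
$$rF_1(c)-1\le\frac{(3/2)^2}{4\mu L}\le\frac3{16\mu}\le\frac1{2\mu+1}\le H_0.$$
The last step uses $\ln(1+1/\mu)\ge2/(2\mu+1)$.

In both cases $F(c)=F_0(c)$. In particular, $F(\rho_0)=\rho_0$, so $\rho=\rho_0$.

**Statement 2.** The inequality $F\ge F_0$ gives $\rho\ge\rho_0$. Next, $F_1(R+1)\ge R+1$ is equivalent to
$$\sqrt{(R+1)L}-\sqrt r\ge\sqrt{RL+R-1}.$$
Squaring turns this into $(\sqrt L-\sqrt{1+r})^2\ge R$, that is, $L\ge L_+$. Equality holds exactly at $L=L_+$. Also, $Rc/(c-1)\le c$ for $c\ge R+1$. Hence, if $L\le L_+$, Lemma 3 gives $F(R+1)\le R+1$, and so $\rho\le R+1$.

**Statement 3.** If $L\ge L_+$, the fixed point $c$ of $F_1$ is at least $R+1$. By Lemma 3, it is also the fixed point of $F$. With $N=L-r$, the equation $F_1(c)=c$ gives
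$$2\sqrt{c(c-1)L\Lambda}=c(2N+1)-N.$$
After squaring,
$$(4r\Lambda-1)c^2-2(N+2r\Lambda)c-N^2=0.$$
The leading coefficient is positive because $L\ge R$, and the discriminant is $16r\Lambda^2L$. The unique positive root is (8).

**Statement 4.** Since $\Lambda\ge L$, we have $F_1(c)\le R+RL/(4\mu)$. At $c=R+1+\frac12\sqrt{RL}$, Lemma 3 therefore gives $F(c)\le c$. This proves the upper bound.

For the lower bound, $\rho\ge\rho_0\ge R+\frac12$. If $L\ge L_+$, then (8) exceeds $\frac12\sqrt{RL}$. Otherwise $\sqrt{RL}\le R+\sqrt{R+1}\le2R+1\le2\rho$. ∎

## Appendix E: Monotonicity used in Lemma 14

By (10), $h_c(n,u)<0$ when $\mu u>1$, whereas $h_c(n,0)=0$. We may thus restrict the supremum in (1) to $u=p/\mu$ with $p\in[0,1]$. Then
$$\frac{\mu(F(c)-1)}R=\sup_{n\ge1,\ p\in[0,1]}\Big\{\frac{nLp(1-p)}{1+p/\mu}-\sum_{i=2}^n\binom ni(Lp)^i\mu^{2-i}+\mu(1-r)(1-p)\Big\}.$$
For fixed $n$ and $p$, each of the three terms, taken with its sign, is nondecreasing in $\mu$. So is the supremum. ∎

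## Appendix F: Proof of Theorem 16

Let $\delta=\Delta A_M/C_M$, so that $a_i\le\delta$ and $\varepsilon^2=RL^2\delta$. We use the notation of Lemmas 5–7.

**Bounding $Q$.** Suppose that all rates are at least $c_0>1$. The batches with $z_i(s)>0$ form an interval $i_0,\dots,s$; if there are none, then $Q=0$. By Lemma 4, each of them has spent all the credit that it earned up to slot $s$. Put $M_i=\sum_{l=i}^sa_l$, and note that $M_i\le\delta(s-i+1)$. Then
$$1>\sum_{\tau=i_0}^sx(\tau)\ge(c_0-1)\sum_{i=i_0}^sa_i(s-i+1)\ge\frac{c_0-1}\delta\sum_{i=i_0}^sa_iM_i\ge\frac{(c_0-1)M_{i_0}^2}{2\delta}.$$
Since $Q\le M_{i_0}$,
$$Q\le\sqrt{2\delta/(c_0-1)}.\tag{13}$$

**Bounding $V(1)$.** Take an admissible sequence $\mathbf u$. Put $q_l=u_l/(1+u_l)\le Q$ and
$$y_l=\mu(1+u_l)\prod_{k<l}(1+Lu_k).$$
Telescoping gives $G(1;\mathbf u)=\sum_lLq_l(c-y_l)$. The $y_l$ are nondecreasing, so we may discard the final terms with $y_l\ge c$. If no terms remain, then $G(1;\mathbf u)\le0$.

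Otherwise, let $n$ terms remain. The last is at most $LQ$, because $y_n\ge\mu$. Let $v=\sum_{l<n}\ln(1+Lu_l)$. Since $y_n<c$, we have $v\le v^*$. Also $Lq_l\le(1+LQ/2)\ln(1+Lu_l)$. The first $n-1$ terms therefore sum to at most
$$c(1+LQ/2)v-\mu(e^v-1)\le cv^*-1+cv^*LQ/2.$$
By (6), the cost of $I$ from slot $s$ onward is at most $1+V(1)$. Since $RC(s)\ge1$, it is at most
$$\Big[F_0(c)+RLQ\Big(1+\frac{F_0(c)}{2R}\Big)\Big]C(s).\tag{14}$$

**Statements 1 and 2.** Use a constant rate $c\ge\rho_0$. Then $F_0(c)\le\rho_0\le2R$. By (13), the bracket in (14) is at most $\rho_0+2\varepsilon\sqrt{2R/\mu}$. The proof of Theorem 8 now gives the competitive ratio
$$\max\big\{c,\ \rho_0+2\varepsilon\sqrt{2R/\mu}\big\}.$$
For $c=\rho_0$, we have $\mu\ge R/2$, which proves Statement 1. For $c=\rho_0+2(R\varepsilon^2)^{1/3}$, we have $\mu\ge2(R\varepsilon^2)^{1/3}$, which proves Statement 2.

**Statement 3.** Consider a $\gamma$-competitive algorithm with $\gamma>1$. Apply the proof of Lemma 10 with every slot ON, $u=\ln(\gamma/(\gamma-1))/n$, and $n\to\infty$. These instances are admissible for large $n$. They give $\gamma\ge F_0(\gamma)$, so $\gamma\ge\rho_0\ge R$.

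Next, let $m=\lceil(2\gamma\delta)^{-1/2}\rceil$. Consider $m$ ON slots, each with a batch of mass $a=1/(2\gamma m^2)\le\delta$ and with update cost $1$. Never updating costs at most $am^2=1/(2\gamma)$. So the algorithm updates in these slots with probability at most $1/2$.

Now change $C(m)$ to $r$, and append $L-1$ OFF slots with empty batches. The algorithm behaves identically in the first $m$ slots. Its expected cost is thus at least $amL/2=L/(4\gamma m)$. Updating only in slot $m$ costs at most $r+1/(2\gamma)\le3r/2$. Hence
$$\gamma^2\ge\frac{RL}{6m}.$$
If $m=1$, then $\gamma\ge\sqrt{RL/6}$. Otherwise $m\le2(2\gamma\delta)^{-1/2}$, which gives $\gamma^3\ge R^2L^2\delta/72=R\varepsilon^2/72$. ∎
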